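# Wild Bootstrap beyond the Gauss–Markov Bound for Mean Response Inference in Functional Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The wild bootstrap needs little from the regression errors beyond a zero conditional mean. With finitely many regressors, this generality has a price: the efficiency bound is that of optimally weighted least squares. We show that the price can be avoided for the mean response at a random functional regressor. We construct a wild bootstrap interval whose conditional coverage is asymptotically exact, uniformly over heteroscedastic error laws. For broad classes of these laws, including skewed heteroscedastic ones, its length attains the Fisher bound for a *known* conditional error density. When that density jumps at its boundary, the rate itself improves, from $n^{-\nu/(2\nu+1)}$ to $n^{-2\nu/(4\nu+1)}$ at smoothness $\nu$, up to an arbitrarily slowly diverging factor. Matching lower bounds are proved in both cases. Section 1 states the results, Section 2 proves bootstrap consistency, and Sections 3–5 treat efficiency, lower bounds and rates.

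**Key words and phrases:** Fisher information, functional principal components, Hausman pretest, heteroscedasticity, honest confidence intervals, scalar-on-function regression

## 1 Preliminaries and main results

Section 1.1 poses the problem and Section 1.2 defines the method. Assumptions and theorems follow in Sections 1.3–1.5, and earlier work is discussed in Section 1.6.

### 1.1 The efficiency problem

Let $X$ take values in a separable Hilbert space $\mathbb H$, with law $P_X$, covariance operator $\Gamma$ and $\mathsf E\|X\|^2<\infty$. We observe $n$ independent copies of $(X,Y)$, where
$$Y=\mu(X)+\varepsilon,\qquad \mu(x)=\beta_0+\langle\beta,x\rangle,\qquad \mathsf E[\varepsilon|X]=0. \tag{1.1}$$
The target is $\mu(X_0)$, where $X_0\sim P_X$ is independent of the sample. Yeon, Dai and Nordman (2023, 2024, 2025) calibrate intervals for it by the residual, paired and wild bootstrap (WB). All these intervals are centered at the same least squares estimator. This leaves open how short a valid interval can be.

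Write $\mathcal A$ for the continuous affine functions on $\mathbb H$, $\|\cdot\|_p$ for the $L^p(\mathsf P)$ norm, and $\mathbb P_n$ for the sample average. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$.

Let $S_g\subset S_h\subset\mathcal A$ be spaces of dimensions $g=g_n<h=h_n$ that contain the constants. We first treat them as given; in Section 1.5 they are spanned by estimated principal component scores. Let $z=(u^\top,v^\top)^\top$ be an $L^2(P_X)$-orthonormal basis of $S_h$, with $u$ spanning $S_g$. For a weight $w>0$, put
$$J_w=\mathsf E[w(X)zz^\top],\qquad s_w(x)=z(x)^\top J_w^{-1}z(x). \tag{1.2}$$

There are two benchmarks.

* Taking $w=\sigma^{-2}$, where $\sigma^2(x)=\mathsf E[\varepsilon^2|X=x]$, gives the variance $s_{\rm GLS}(x)/n$ of optimally weighted least squares. In fixed dimension this is the semiparametric bound for (1.1) (Chamberlain, 1987).
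* Taking $w=\mathcal I$, the Fisher information for location of the conditional error density, gives the variance $s_{\rm F}(x)/n$ of maximum likelihood with that density known.

Always $\mathcal I\ge\sigma^{-2}$, with equality only for Gaussian errors, and the ratio can be arbitrarily large. We aim to attain the second benchmark while retaining validity under (1.1).

### 1.2 The pretested wild bootstrap

Let $\hat z=(\hat u^\top,\hat v^\top)^\top$ be a $\mathbb P_n$-orthonormal basis of $S_h$, with $\hat u$ spanning $S_g$. The method does not depend on the choice of this basis. The least squares fit is $\hat\mu_0(x)=\hat z(x)^\top\mathbb P_n[\hat zY]$, with residual $\hat\varepsilon=Y-\hat\mu_0(X)$.

Take a list of scores $\psi_0(y,x)=y,\psi_1,\dots,\psi_K$, and let primes denote derivatives in $y$. Put $\hat\psi_k=\psi_k(\hat\varepsilon,X)$, $\hat A_k=\mathbb P_n[\psi_k'(\hat\varepsilon,X)\hat z\hat z^\top]$, and
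$$\hat\zeta_k=\begin{pmatrix}\hat u\hat\varepsilon\\ \hat A_{k,vv}^{-1}\{\hat v(\hat\psi_k-\hat u^\top\mathbb P_n[\hat u\hat\psi_k])-\hat A_{k,vu}\hat u\hat\varepsilon\}\end{pmatrix},\qquad \hat d_k=\hat\zeta_k-\hat\zeta_0 .$$
Here $\hat\zeta_0=\hat z\hat\varepsilon$. Define
$$\hat\mu_k(x)=\hat\mu_0(x)+\hat z(x)^\top\mathbb P_n\hat d_k,\qquad \hat s_k(x)=\mathbb P_n(\hat z(x)^\top\hat\zeta_k)^2,\qquad H_k=\frac1n\sum_{i\ne j}\hat d_{k,i}^\top\hat d_{k,j}.$$
Thus $\hat\mu_k$ keeps least squares on the first $g$ coordinates and takes one Newton step with score $\psi_k$ on the others. That step may be inconsistent under (1.1), and $H_k$ measures its bias.

Given $L=L_n\ge1$, *retain* $k$ if
$$\hat A_{k,vv}\succeq L^{-1}I,\qquad \|\hat A_k\|\le L,\qquad H_k\le g/L. \tag{1.3}$$
Index $0$ is always retained. Let $\hat k$ be the first retained index that minimizes $\mathbb P_n|\hat\zeta_k|^2$, and write $\hat\mu=\hat\mu_{\hat k}$ and $\hat s=\hat s_{\hat k}$. With multipliers $W_i$, set
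$$T_n=\frac{\sqrt n\{\hat\mu(X_0)-\mu(X_0)\}}{\sqrt{\hat s(X_0)}},\qquad T_n^*=\frac{\sum_iW_i\,\hat z(X_0)^\top\hat\zeta_{\hat k,i}}{\sqrt{n\hat s(X_0)}}.$$
Let $\mathsf P^*$ denote probability given the sample and $X_0$, and let $\hat q$ be the $1-\alpha$ quantile of $|T_n^*|$ under $\mathsf P^*$. The interval is
$$CI_n=\hat\mu(X_0)\pm\hat q\sqrt{\hat s(X_0)/n}.$$
If it is undefined, take $CI_n=\mathbb R$. For $K=0$ it is the ordinary WB interval on $S_h$.

### 1.3 Technical assumptions

Fix $\kappa\ge1$ and a function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$.

* **(A1)** $\|\ell\|_8\le\kappa\|\ell\|_2$ for all $\ell\in\mathcal A$.
* **(A2)** $\|\varepsilon\|_8\le\kappa$, and $\|\varepsilon\ell\|_2\ge\kappa^{-1}\|\ell\|_2$ for all $\ell\in\mathcal A$.
* **(S)** $\mathsf P(|\ell(X)|\le t\|\ell\|_2)\le\omega(t)$ for all nonzero $\ell\in\mathcal A$ and $t>0$.
* **(B)** $\inf_{\ell\in S_h}\|\mu-\ell\|_2^2\le\eta=\eta_n$.
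* **(K)** $K\le L$, $|\psi_k(y,x)|\le L(1+|y|)$ and $|\psi_k'|,|\psi_k''|\le M$, where $M=M_n\ge1$.
* **(T)** $L\to\infty$ and $L^C(\sqrt h+Mh^2/\sqrt n+n\eta)=o(g)$ for every fixed $C$.
* **(W)** The $W_i$ are independent of the sample and $X_0$, and are i.i.d. from a fixed law with mean zero and variance one.

Let $\mathcal P_n$ be the set of laws satisfying (1.1), (A1), (A2), (S) and (B). Its errors need not have a density, and may depend on $X$ in any measurable way.

Conditions (A1) and (S) hold for *Gaussian scale mixtures* $X=x_*+\xi Z$. Here $Z$ is centered Gaussian with injective covariance $\Gamma$, and $\xi\neq0$ is independent of $Z$, with $\mathsf E\xi^2=1$ and $\mathsf E\xi^8<\infty$. Conditions (B) and (T) require undersmoothing and allow $h$ to be almost $\sqrt n$.

The remaining conditions concern length only; coverage does not use them.

* **(F)** The conditional error density $f(\cdot|x)$ is absolutely continuous, and $\mathcal I(x)=\int f'(y|x)^2/f(y|x)\,dy$ satisfies $\mathsf E\,\mathcal I(X)^2<\infty$.
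* **(E1)** $\varepsilon$ is independent of $X$.
* **(E2)** $(X,\varepsilon)$ has the same law as $(X,-\varepsilon)$, or the same law as $(-X,\varepsilon)$.
* **(E3)** $X$ is a Gaussian scale mixture, and the conditional error law $F_x$ is Lipschitz in $x$ for the bounded Lipschitz metric. In addition $nL\eta_g^\circ=o(g)$, where $\eta_g^\circ=\sup_{\|t\|\le1}\inf_{\ell\in S_g}\|\langle t,\cdot\rangle-\ell\|_2^2$.

One list of scores serves all these cases. Fix a countable dense set $\mathbb D\subset\mathbb H$ containing $0$. Let $\mathcal T$ consist of the rational linear combinations of $\cos(cy+\langle t,x\rangle)$ and $\sin(cy+\langle t,x\rangle)$, with $c\in\mathbb Q$ and $t\in\mathbb D$. Enumerate
$$\Psi=\mathcal T\cup\{y\,p(x):p\in\mathcal T\text{ does not depend on }y\}.$$
The *universal list* consists of $\psi_0$ and those of the first $\lfloor L\rfloor$ members of $\Psi$ that obey (K).

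### 1.4 Main results

**Theorem 1 (Uniform validity).** *Under (K), (T) and (W),*
$$\sup_{\mathcal P_n}\mathsf E\sup_y\Big\{|\mathsf P(T_n\le y|X_0)-\Phi(y)|+|\mathsf P^*(T_n^*\le y)-\Phi(y)|\Big\}\to0,$$
*and consequently*
$$\sup_{\mathcal P_n}\mathsf E\,\big|\mathsf P(\mu(X_0)\in CI_n|X_0)-(1-\alpha)\big|\to0. \tag{1.4}$$
*Moreover, $\int\hat s\,dP_X\le\{1+o_{\mathsf P}(1)\}\int\hat s_0\,dP_X$ uniformly over $\mathcal P_n$.*

The last assertion says that the average squared standard error never exceeds that of the ordinary WB, to first order. Put $q_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 2 (Efficiency).** *Assume (T), (W), $M\to\infty$ and $g/h\to0$, and use the universal list. Fix a law of $(X,\varepsilon)$ satisfying (A1), (A2) and (S). The following hold uniformly over $\mu$ satisfying (B).*

*(a) If $\mathsf E\sigma(X)^{-4}<\infty$, then $\int\hat s\,dP_X\le\{1+o_{\mathsf P}(1)\}\int s_{\rm GLS}\,dP_X$.*

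*(b) If (F) and one of (E1)–(E3) hold, then*
$$|CI_n|=\{1+o_{\mathsf P}(1)\}\,2q_\alpha\sqrt{s_{\rm F}(X_0)/n}.$$

For an example of (E3), let $\varepsilon=\sigma(X)\varepsilon_0$, with $\sigma$ Lipschitz and bounded away from zero, and with $\varepsilon_0$ an independent standardized gamma variable of shape $b>2$. The length is then $\sqrt{1-2/b}$ times that of weighted least squares with *known* optimal weights.

Call intervals $C_n$ *honest* over a class of laws if $\liminf_n\inf\mathsf P(\mu(X_0)\in C_n)\ge1-\alpha$, the infimum being over the class. This is weaker than (1.4).

**Theorem 3 (Lower bounds).** *Fix a law of $(X,\varepsilon)$ satisfying (A1), (A2) and (S), and let $1\le h=o(n)$.*

*(a) Assume (F). If $C_n$ is honest over $\mu\in S_h$ for this one known law, then for every $c\in(0,1)$,*
$$\liminf_n\sup_{\mu\in S_h}\mathsf P\Big(|C_n|\ge2cq_\alpha\sqrt{s_{\rm F}(X_0)/n}\Big)\ge2\Phi(-cq_\alpha)-\alpha>0.$$

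*(b) Assume that (A2) holds with $\kappa/2$ and that $\mathsf E[|\varepsilon|\,|X]\ge c_0>0$. For each $\tau>0$ there is $c=c(\tau,c_0,\omega)>0$ such that every $C_n$ honest over $\mathcal P_n$ satisfies, at this law,*
$$\liminf_n\inf_{\mu\in S_h}\mathsf P\big(|C_n|\ge c\,h^{1/4}/\sqrt n\big)\ge1-2\alpha-\tau .$$

Part (a) shows that the constant in Theorem 2(b) is optimal. In part (b), $c$ does not depend on $\mathcal I$. Hence, for bounded $h$ and $\alpha<1/2$, no honest interval attains the Fisher bound once the information is large. Divergence of $h$ is essential.

### 1.5 Truncation interpretation

Set aside a pilot sample of $2m$ further observations, where $m=\lceil n/\log n\rceil$. Let $S_j$ be spanned by the constants and the first $j-1$ principal component scores, estimated from the first $m$ pilot curves.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$. For $a>1$, $p\ge0$ and $R>0$, let $\mathcal C$ be the class of laws satisfying (1.1), (A1), (A2), (S) and
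$$\gamma_j\le Rj^{-a},\qquad \beta=\Gamma^p\beta^\circ,\qquad\|\beta^\circ\|\le R.$$
Its smoothness is $\nu=a(p+1/2)$. No eigengaps are assumed.

**Corollary 1.** *Take $h=\lceil n^c\rceil$ with $1/(2\nu+1)<c<1/2$, $g=\lceil h/\log n\rceil$, $L=M=\log\log n$, and the universal list. Then Theorems 1 and 2 hold over $\mathcal C$. The requirement on $\eta_g^\circ$ in (E3) is automatic if $c>1/(a+1)$, and in particular if $p=0$.*

For irregular errors the gain is polynomial in $n$. Consider the following condition.

* **(J)** $\mathsf E[X|\varepsilon]=\mathsf E X$. For some unknown $y_0$, the density $f(y|x)$ vanishes for $y<y_0$ and lies between two positive constants on a right neighborhood of $y_0$, uniformly in $x$.

Independent exponential or uniform errors satisfy (J). It also allows heteroscedasticity, since its first part holds whenever $(X,\varepsilon)$ and $(-X,\varepsilon)$ have the same law.

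**Theorem 4 (Optimal honest rate at a jump).** *Let $\nu\ge9/4$, and let $t_n\to\infty$ arbitrarily slowly. The pretested WB interval constructed in Section 5.2 has the following properties.*

*(a) Uniformly over $\mathcal C$, it satisfies (1.4) and has length $O_{\mathsf P}(t_nn^{-\nu/(2\nu+1)})$.*

*(b) At each law of $(X,\varepsilon)$ in $\mathcal C$ satisfying (J), its length is $O_{\mathsf P}(t_nn^{-2\nu/(4\nu+1)})$, uniformly over the slopes allowed in $\mathcal C$.*

*Conversely, fix a law in $\mathcal C$ satisfying (J), (A2) with $\kappa/2$, $\gamma_j\asymp j^{-a}$ and $\|\beta^\circ\|<R$. For each $\tau>0$ there is $c>0$ such that every $C_n$ honest over $\mathcal C$ satisfies*
$$\liminf_n\mathsf P\big(|C_n|\ge c\,n^{-2\nu/(4\nu+1)}\big)\ge1-2\alpha-\tau.$$

The polynomial conditions of Yeon et al. (2025, Supplement, Section S1.4) correspond to $\nu>3$, so their whole smoothness range is covered.

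### 1.6 Differences from earlier work

Mean response inference for principal component regression goes back to Cardot, Mas and Sarda (2007). The closest efficiency result is that of Delaigle, Hall and Apanasovich (2009), who quantify the gain from weighted least squares with a given variance model.

Adaptation to an unknown variance function is classical (Robinson, 1987). So is adaptation to an unknown error density (Bickel, 1982; Linton and Xiao, 2007), and Jirak, Meister and Reiß (2014) obtain fast rates for one-sided errors. Those density-based results rely on structure in the errors, such as independence, symmetry or a boundary. Theorem 1 uses none.

Comparing a robust and an efficient estimator is the idea of Hausman (1978), and $H_k$ resembles the series statistics of Hong and White (1995). Combining such estimators can reduce risk (Kim and White, 2001; Cheng, Liao and Shi, 2019). In fixed dimension, however, pretesting destroys uniform coverage (Guggenberger, 2010; Armstrong, Kline and Sun, 2023).

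Two facts make pretesting harmless here. First, bias can be detected at the scale $h^{1/4}/\sqrt n$, below the standard error $\sqrt{h/n}$. We borrow this from the confidence balls of Li (1989) and Robins and van der Vaart (2006). Second, estimation errors at two independent regressors are nearly independent. An argument in the style of Rényi (1958) then shows that selection does not affect the limit law; Leeb (2009) finds a related phenomenon for prediction intervals.

The resampling step is a score bootstrap (Kline and Santos, 2012). To our knowledge, attaining the Fisher bound with uniformly exact coverage under (1.1) is new, as is the optimal rate of Theorem 4.

The results have limits. As in Yeon et al., coverage is conditional on $X_0$ in probability, and is not claimed at a prescribed curve. Efficiency is uniform in the slope but pointwise in the error law. Conditions (A1) and (S) concern all affine functionals, and so are stronger than their counterparts in Yeon et al. The truncations use $\nu$, we do not claim that $\nu\ge9/4$ is necessary, and finite-sample tuning is not studied.

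## 2 Technical details for the pretested wild bootstrap

This section proves Theorem 1 along an arbitrary sequence of laws in $\mathcal P_n$, which gives uniformity. After a linearization, we treat the bias, variance and scaling terms in turn.

Put $r=\sqrt{h/n}$ and $\delta=Mh/\sqrt n$. By (T), for every fixed $C$,
$$L^C(\sqrt h+\delta h+n\eta)=o(g),\qquad L^C\delta\to0,\qquad h\eta\to0. \tag{2.1}$$
Write $R_k=\widetilde O(a_k)$ if, for some constant $C$, with probability tending to one $|R_k|\le L^Ca_k$ for all indices $k$ under consideration. Since $K\le L$, the bound $\mathsf E|R_k|\le L^Ca_k$ implies $R_k=\widetilde O(a_k)$.

We repeatedly use two bounds. One is $\mathsf E|(\mathbb P_n-\mathsf E)F|^2\le\mathsf E|F|^2/n$, with the Frobenius norm for matrices. The other is $\||z|\|_8\le\kappa\sqrt h$, which follows from (A1) and Minkowski's inequality.

### 2.1 Linearization

Let $\rho=\mu-z^\top\mathsf E[zY]$ and $e=\varepsilon+\rho(X)$. Then $\mathsf E[ze]=0$, $\|\rho\|_8\le\kappa\sqrt\eta$ and $\|e\|_8\le C$. Put $\hat\Sigma=\mathbb P_n[zz^\top]$, $\vartheta=\hat\Sigma^{-1}\mathbb P_n[ze]$ and $\Delta=z^\top\vartheta$, so that $\hat\varepsilon=e-\Delta$.

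**Lemma 1.** *We may take $\hat z=Dz$, where $\|D-I\|+\|\hat\Sigma-I\|=\widetilde O(h/\sqrt n)$. Further,*
$$|\vartheta|=\widetilde O(r),\qquad|\vartheta-\mathbb P_n[ze]|=\widetilde O(rh/\sqrt n),\qquad\mathbb P_n\Delta^4=\widetilde O(r^4).$$

*Proof.* The variance bound gives $\|\hat\Sigma-I\|=\widetilde O(h/\sqrt n)$ and $|\mathbb P_n[ze]|=\widetilde O(r)$, and hence both claims about $\vartheta$. To obtain $D$, normalize $u$ and $v-\hat\Sigma_{vu}\hat\Sigma_{uu}^{-1}u$ by the inverse square roots of their sample Gram matrices.

Split $\Delta=\Delta_\varepsilon+\Delta_\rho$ according to $e=\varepsilon+\rho$. Since $\mathsf E[z\rho]=0$, we have $|\mathbb P_n[z\rho]|=\widetilde O(r\sqrt\eta)$. Therefore $\mathbb P_n\Delta_\rho^4=\widetilde O(h^2\eta^2r^4)=\widetilde O(r^4)$.

Next, $\Delta_\varepsilon(X_i)=\sum_jw_{ij}\varepsilon_j$, where $w_{ij}=z_i^\top\hat\Sigma^{-1}z_j/n$. With $\varsigma=\mathsf E[\varepsilon^4|X]^{1/2}$,
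$$\mathsf E[\Delta_\varepsilon(X_i)^4|X_1,\dots,X_n]\le3\Big(\sum_jw_{ij}^2\varsigma_j\Big)^2\le3n^{-2}|z_i|^4\|\hat\Sigma^{-1}\|^4\|\mathbb P_n[\varsigma zz^\top]\|^2 .$$
The last norm is $\widetilde O(1)$, because $\|\mathsf E[\varsigma zz^\top]\|\le C$ and $\mathsf E[\varsigma^2|z|^4]\le Ch^2$. Average over $i$ and apply the conditional Markov inequality. □

Now let $\psi_k$ and $\psi_k'$ be evaluated at $(e,X)$, and define
$$A_k=\mathsf E[\psi_k'zz^\top],\qquad\pi_k=\mathsf E[u\psi_k],\qquad\bar\psi_k=\psi_k-\pi_k^\top u.$$
Let $\mathcal K=\{k:A_{k,vv}\succeq(2L)^{-1}I,\ \|A_k\|\le2L\}$. For $k\in\mathcal K$, set
$$\zeta_k=\begin{pmatrix}ue\\A_{k,vv}^{-1}(v\bar\psi_k-A_{k,vu}ue)\end{pmatrix},\qquad b_k=\mathsf E\zeta_k=\begin{pmatrix}0\\A_{k,vv}^{-1}\mathsf E[v\psi_k]\end{pmatrix}. \tag{2.2}$$
Also put $d_k=\zeta_k-ze$, $V_k=\operatorname{var}\zeta_k$ and $s_k(x)=z(x)^\top V_kz(x)$.

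**Lemma 2.** *For all $k$, $\|\hat A_k-A_k\|=\widetilde O(\delta)$. For $k\in\mathcal K$:*

*(a) $\||\zeta_k|\|_4\le L^C\sqrt h$, $\|\mathsf E[\zeta_k\zeta_k^\top]\|\le L^C$ and $\operatorname{tr}V_k\ge g/\kappa^2$;*

*(b) $|\mathbb P_n\hat d_k-\mathbb P_nd_k|=\widetilde O(\delta(r+|b_k|))$;*

*(c) $\mathbb P_n|\hat\zeta_k-\zeta_k|^2=\widetilde O(\delta^2h)$.*

*Proof.* Drop the index $k$. Lemma 1 and Cauchy–Schwarz give $\mathbb P_n[|z|^2\Delta^2]=\widetilde O(hr^2)$. Replacing $\hat\varepsilon$ by $e$ in $\mathbb P_n[\psi'(\hat\varepsilon,X)zz^\top]$ therefore costs at most
$$M\|\hat\Sigma\|^{1/2}(\mathbb P_n[|z|^2\Delta^2])^{1/2}=\widetilde O(\delta).$$
Replacing $D$ by $I$, and $\mathbb P_n$ by $\mathsf E$, also costs $\widetilde O(\delta)$. This proves the first claim.

(a) Bessel's inequality gives $|\pi|\le\|\psi\|_2$, so $\|\bar\psi\|_8\le CL$. Also $\zeta=B_1z\bar\psi+B_2ze$, for deterministic matrices with $\|B_j\|\le L^C$. Hölder's inequality gives the first two bounds. By (A2), $\operatorname{tr}V\ge\mathsf E[|u|^2e^2]\ge\mathsf E[|u|^2\varepsilon^2]\ge g/\kappa^2$.

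(b) Put $F=\mathbb P_n[z(\hat\psi-\pi^\top u)]$. Taylor's formula gives $|\hat\psi-\psi+\psi'\Delta|\le M\Delta^2$. This remainder contributes at most $M\|\hat\Sigma\|^{1/2}(\mathbb P_n\Delta^4)^{1/2}=\widetilde O(\delta r)$ to $F$. By Lemma 1,
$$F=\mathbb P_n[z\bar\psi-Aze]+\widetilde O(\delta r).$$
The $u$-block of the leading term has mean zero, so $|F_u|=\widetilde O(r)$. Its $v$-block equals $A_{vv}\mathbb P_nd_v$, so $|F|=\widetilde O(r+|b|)$.

The exact relations $\mathbb P_n[\hat z\hat\varepsilon]=0$ and $\mathbb P_n[\hat vu^\top]=0$ give
$$\mathbb P_n\hat d_v=\hat A_{vv}^{-1}\mathbb P_n[\hat v\hat\psi]=\hat A_{vv}^{-1}(DF)_v.$$
Since $\|\hat A_{vv}^{-1}-A_{vv}^{-1}\|=\widetilde O(\delta)$ and the $u$-blocks of $d$ and $\hat d$ vanish, (b) follows.

(c) The residualized score is
$$\tilde\psi:=\hat\psi-\hat u^\top\mathbb P_n[\hat u\hat\psi]=\hat\psi-\pi^\top u-u^\top\hat\Sigma_{uu}^{-1}F_u.$$
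Hence $\mathbb P_n[|z|^2(\tilde\psi-\bar\psi)^2]=\widetilde O(M^2hr^2+h^2r^2)=\widetilde O(\delta^2h)$. The same bound holds for $\mathbb P_n[|z|^2(\hat\varepsilon-e)^2]$. Finally, $\hat\zeta=\hat B_1z\tilde\psi+\hat B_2z\hat\varepsilon$ with $\|\hat B_j-B_j\|=\widetilde O(\delta)$, which gives (c). □

### 2.2 Bias term

The pretest confines the selection to the deterministic set $\mathcal K_0=\{k\in\mathcal K:n|b_k|^2\le3g/L\}$.

**Proposition 1.** *With probability tending to one, every retained index belongs to $\mathcal K_0$, and every $k$ satisfying*
$$A_{k,vv}\succeq2L^{-1}I,\qquad\|A_k\|\le L/2,\qquad n|b_k|^2\le g/(2L) \tag{2.3}$$
*is retained.*

*Proof.* The first claim of Lemma 2 handles the two matrix conditions in (1.3), so take $k\in\mathcal K$. Let $H_k^\circ=n^{-1}\sum_{i\ne j}d_{k,i}^\top d_{k,j}$. Since $H_k=n|\mathbb P_n\hat d_k|^2-\mathbb P_n|\hat d_k|^2$, Lemma 2 gives
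$$H_k-H_k^\circ=\widetilde O(\delta h+\delta n|b_k|^2).$$
With $\Omega=\operatorname{var}d_k$, the Hoeffding decomposition gives $\mathsf EH_k^\circ=(n-1)|b_k|^2$ and
$$\operatorname{var}H_k^\circ\le4nb_k^\top\Omega b_k+2\operatorname{tr}\Omega^2\le L^C(n|b_k|^2+h).$$
Now use (2.1) and $L^C\sqrt n|b_k|\le n|b_k|^2/4+L^{2C}$. With probability tending to one, for all $k\in\mathcal K$,
$$\big|H_k-n|b_k|^2\big|\le n|b_k|^2/2+g/(4L).$$
Both assertions follow. □

### 2.3 Weak convergence of the variance term after selection

For a nonzero matrix $V\succeq0$ and $c>0$,
$$\mathsf P\big(z(X_0)^\top Vz(X_0)<c\operatorname{tr}V\big)\le2\omega(\sqrt{2c}). \tag{2.4}$$
Indeed, write the quadratic form as $\sum_j\lambda_j\ell_j(X_0)^2$ with orthonormal $\ell_j$. On the event in (2.4), the indices with $\ell_j(X_0)^2\le2c$ carry at least half of $\sum_j\lambda_j$. Markov's inequality and (S) give the bound.

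Also, by (A1) and Lemma 2(a),
$$\int\mathsf E(z(x)^\top\zeta_k)^4\,dP_X(x)\le\kappa^4\mathsf E|\zeta_k|^4\le L^Ch^2, \tag{2.5}$$
and likewise for $\zeta_k-b_k$.

For $k\in\mathcal K_0$ and $s_k(x)>0$, let $Z_k(x)=\sqrt{n/s_k(x)}\,z(x)^\top(\mathbb P_n\zeta_k-b_k)$. Set $Z_k(x)=0$ otherwise.

**Proposition 2.** *If $\tilde k$ is any function of the sample with $\mathsf P(\tilde k\in\mathcal K_0)\to1$, then*
$$\mathsf E\sup_y|\mathsf P(Z_{\tilde k}(X_0)\le y|X_0)-\Phi(y)|\to0.$$

*Proof.* Fix $t\in\mathbb R$, $c>0$ and $k\in\mathcal K_0$. On the set $\mathcal G_k=\{x:s_k(x)\ge c\operatorname{tr}V_k\}$, define
$$\xi(x)=\frac{z(x)^\top(\zeta_k-b_k)}{\sqrt{s_k(x)}},\qquad\varrho(x,x')=\mathsf E[\xi(x)\xi(x')],\qquad\Lambda(x)=\frac{\mathsf E|\xi(x)|^3}{\sqrt n}.$$
Integrals in the next three displays are over $\mathcal G_k$, with respect to $P_X$. By Lemma 2(a) and (2.5),
$$\iint\varrho^2\le\frac{\operatorname{tr}V_k^2}{(c\operatorname{tr}V_k)^2}\le\frac{L^C}{c^2g},\qquad\int\Lambda^2\le\frac1n\int\mathsf E\xi^4\le\frac{L^C}{c^2g}.$$

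Put $U(x)=e^{itZ_k(x)}-e^{-t^2/2}$ and $\mathcal R(x,x')=\mathsf E[U(x)\overline{U(x')}]$. For centered i.i.d. variables $\chi_i$, the characteristic function of $n^{-1/2}\sum_i\chi_i$ differs from its Gaussian counterpart by at most $C|t|^3\mathsf E|\chi_1|^3/\sqrt n$. Apply this to $\xi(x)$, $\xi(x')$ and their difference. Since $|e^{-t^2(1-\varrho)}-e^{-t^2}|\le t^2|\varrho|$, we obtain
$$|\mathcal R(x,x')|\le C_t\{|\varrho(x,x')|+\Lambda(x)+\Lambda(x')\},\qquad\iint|\mathcal R|^2\le C_{t,c}L^C/g.$$

Let $f_k(x)=\mathsf E[\mathbb I(\tilde k=k)U(x)]$. The selection event does not involve $x$, so two applications of Cauchy–Schwarz give
$$\int|f_k|^2\le\Big\{\mathsf E\Big|\int U\bar f_k\Big|^2\Big\}^{1/2}\le\Big(\iint|\mathcal R|^2\Big)^{1/4}\Big(\int|f_k|^2\Big)^{1/2}.$$
Thus $\int_{\mathcal G_k}|f_k|\,dP_X\le C_{t,c}L^Cg^{-1/4}$. Sum over $k$, and use (2.4) outside $\mathcal G_k$:
$$\int_{\mathbb H}\big|\mathsf Ee^{itZ_{\tilde k}(x)}-e^{-t^2/2}\big|\,dP_X(x)\le C_{t,c}L^Cg^{-1/4}+4\omega(\sqrt{2c})+2\mathsf P(\tilde k\notin\mathcal K_0).$$
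Let $n\to\infty$ and then $c\downarrow0$. The left side tends to zero for each $t$, and hence also after integration against $e^{-t^2}dt$. This weighted $L^1$ distance between characteristic functions metrizes weak convergence. Pólya's theorem completes the proof. □

### 2.4 Scaling term

**Proposition 3.** *For $k\in\mathcal K_0$, each of*
$$\int|\hat s_k-s_k|\,dP_X,\qquad\big|\mathbb P_n|\hat\zeta_k|^2-\operatorname{tr}V_k\big|,\qquad\frac1n\int\max_i(\hat z(x)^\top\hat\zeta_{k,i})^2\,dP_X(x)$$
*is $\widetilde O(\delta h)$.*

*Proof.* We have $\hat z(x)^\top\hat\zeta_k=z(x)^\top D^\top\hat\zeta_k$ and $\mathbb P_n|D^\top\hat\zeta_k-\zeta_k|^2=\widetilde O(\delta^2h)$. By orthonormality of $z$ and Cauchy–Schwarz, $\hat s_k(x)$ differs from $\mathbb P_n(z(x)^\top\zeta_k)^2$ by $\widetilde O(\delta h)$ in $L^1(P_X)$. By (2.5), replacing $\mathbb P_n$ by $\mathsf E$ costs $\widetilde O(h/\sqrt n)$. Centering costs $|b_k|^2\le3g/n$. This proves the first bound.

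The second follows because $\int\hat s_k\,dP_X=\mathbb P_n|D^\top\hat\zeta_k|^2$ and $\int s_k\,dP_X=\operatorname{tr}V_k$. The third quantity is at most
$$2\,\mathbb P_n|D^\top\hat\zeta_k-\zeta_k|^2+2\Big\{\frac1n\int\mathbb P_n(z(x)^\top\zeta_k)^4\,dP_X(x)\Big\}^{1/2}=\widetilde O(\delta^2h+h/\sqrt n).\qquad\square$$

Together with Proposition 1, this gives an oracle inequality. For any deterministic sequence $k$ satisfying (2.3),
$$\operatorname{tr}V_{\hat k}\le\operatorname{tr}V_k+o_{\mathsf P}(g). \tag{2.6}$$

### 2.5 Bootstrap consistency

*Proof of Theorem 1.* By Proposition 1 we may assume $\hat k\in\mathcal K_0$. For $k\in\mathcal K_0$, Lemmas 1 and 2 give
$$\hat\mu_k-\mu=z^\top(\vartheta+D^\top\mathbb P_n\hat d_k)-\rho,\qquad\vartheta+D^\top\mathbb P_n\hat d_k=\mathbb P_n\zeta_k+\widetilde O(\delta r).$$
Thus $\sqrt n(\hat\mu_k-\mu)=\sqrt{s_k}\,Z_k+R_k$, where, uniformly over $\mathcal K_0$,
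$$\int R_k^2\,dP_X\le9g/L+\widetilde O(\delta^2h)+3n\eta=o_{\mathsf P}(g).$$

Since $X_0$ is independent of $\hat k$, (2.4) and Lemma 2(a) give $g/s_{\hat k}(X_0)=O_{\mathsf P}(1)$. Proposition 3 then gives $\hat s(X_0)/s_{\hat k}(X_0)\to1$ in probability. Hence $T_n=Z_{\hat k}(X_0)+o_{\mathsf P}(1)$, and Proposition 2 proves the assertion for $T_n$.

The bootstrap statistic has the form $\sum_ic_iW_i$ with $\sum_ic_i^2=1$. By Proposition 3, $\max_ic_i^2=o_{\mathsf P}(1)$. Lindeberg's theorem proves the assertion for $T_n^*$. It follows that $\hat q\to q_\alpha$ in probability, which gives (1.4).

The last claim holds because index $0$ is retained, $\int\hat s_k\,dP_X=\mathbb P_n|D^\top\hat\zeta_k|^2$, and $\|D-I\|=o_{\mathsf P}(1)$. □

## 3 Technical details for efficiency

We work in the setting of Theorem 2. By (2.6), it suffices to find one nearly efficient score that passes the pretest.

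Let $w\ge\sigma^{-2}$ and $\|w\|_2<\infty$. Hölder's inequality and $\|\ell\|_2^4\le\mathsf E[\sigma^2\ell^2]\,\mathsf E[\sigma^{-2}\ell^2]$ give
$$\kappa^{-4}I\preceq J_w\preceq\kappa^2\|w\|_2I. \tag{3.1}$$

**Lemma 3.** *Suppose that for each $\tau>0$ some $\psi\in\Psi$, evaluated at $(\varepsilon,X)$, satisfies*
$$\|\mathsf E[\psi'|X]-w\|_2+\|\mathsf E[\psi^2|X]-w\|_2+\|\mathsf E[\psi|X]\|_2\le\tau, \tag{3.2}$$
$$nL\,|\mathsf E[v\psi]|^2=o(g). \tag{3.3}$$
*Then $\operatorname{tr}V_{\hat k}\le\operatorname{tr}J_w^{-1}+o_{\mathsf P}(h)$.*

*Proof.* Fix a small $\tau$. The corresponding $\psi$ eventually belongs to the list. Constants $C$ below do not depend on $\tau$ or $\psi$.

Replacing $\varepsilon$ by $e$ changes $\psi$ and $\psi'$ by $O(\sqrt\eta)$ in $L^8$. Also $\|\mathsf E[F(X)zz^\top]\|\le\kappa^2\|F\|_2$ for any $F$. Therefore
$$\|A-J_w\|+\|\mathsf E[\psi(\varepsilon,X)^2zz^\top]-J_w\|+|\pi|\le C\tau+o(1).$$
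By Bessel's inequality, $|b|\le C|\mathsf E[v\psi(\varepsilon,X)]|+O(\sqrt\eta)$. Hence (2.3) eventually holds. Minkowski's inequality in (2.2) gives
$$\sqrt{\operatorname{tr}V}\le C\sqrt g+\Big\{\operatorname{tr}\big(A_{vv}^{-1}\mathsf E[\psi(\varepsilon,X)^2vv^\top]A_{vv}^{-1}\big)\Big\}^{1/2}+C\sqrt h\{\tau+o(1)\}.$$
Since $g=o(h)$, it follows that $\operatorname{tr}V\le\operatorname{tr}\{(J_{w,vv})^{-1}\}+C\tau h+o(h)$. Finally, $(J_{w,vv})^{-1}\preceq(J_w^{-1})_{vv}$. Apply (2.6) and let $\tau\downarrow0$. □

*Proof of Theorem 2.* The set $\mathcal T$ is dense in $L^4$ of every finite Borel measure on $\mathbb R\times\mathbb H$. Indeed, an annihilator defines a signed measure with vanishing Fourier transform. The same holds for the members depending only on $y$, or only on $x$, in the corresponding marginal spaces.

(a) Take $w=\sigma^{-2}$ and $\psi=y\,p(x)$. Then $\mathsf E[\psi|X]=0$, so (3.3) holds. The other two conditional moments are $p$ and $p^2\sigma^2$. Truncate $w$ and approximate it in $L^4((1+\sigma^4)P_X)$. This makes $\|p-w\|_2+\|(p-w)\sigma\|_4$ arbitrarily small, and gives (3.2). Lemma 3, Proposition 3 and (3.1) prove (a).

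(b) Take $w=\mathcal I$ and $\psi_{\rm F}=-f'/f$. For a differentiable function $\psi$ with bounded derivative, integration by parts gives
$$\mathsf E[\psi\,\psi_{\rm F}|X]=\mathsf E[\psi'|X]. \tag{3.4}$$
In particular, $\mathsf E[\psi_{\rm F}|X]=0$ and $\mathsf E[\varepsilon\psi_{\rm F}|X]=1$.

Use the norm $\|\psi\|_*=\|\mathsf E[\psi^2|X]\|_2^{1/2}\le\|\psi\|_4$. By (F) and dominated convergence, truncations of $\psi_{\rm F}$ converge to it in this norm. Hence $\psi_{\rm F}$ lies in the $\|\cdot\|_*$-closure of $\mathcal T$. Since $\|\mathsf E[\psi\tilde\psi|X]\|_2\le\|\psi\|_*\|\tilde\psi\|_*$, any sufficiently close approximant satisfies (3.2), by (3.4). It remains to arrange (3.3).

Under (E1), choose the approximant free of $x$. Then $\mathsf E[v\psi]=0$, because $\mathsf Ev=0$.

Under (E2), replace the approximant by its odd part in $y$, or its even part in $x$, respectively. It stays in $\mathcal T$ and is no further from $\psi_{\rm F}$. Again $\mathsf E[v\psi]=0$. In the second case this is because $\mathsf EX=0$, so that $v$ is linear in $x$.

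Under (E3), the function $\mathfrak m(x)=\int\psi(y,x)F_x(dy)$ is Lipschitz, with constant $C_\psi$ say. For $t\ne0$, write $Z=Z^\perp+N\,\Gamma t/\langle\Gamma t,t\rangle^{1/2}$, where $N=\langle Z,t\rangle/\langle\Gamma t,t\rangle^{1/2}$ is standard normal and independent of $Z^\perp$. Gaussian integration by parts in $N$ gives
$$|\operatorname{cov}(\mathfrak m(X),\langle X,t\rangle)|\le C_\psi\|\Gamma t\|.$$
By the Riesz theorem, this covariance equals $\langle\beta_\psi,\Gamma t\rangle$ for some $\beta_\psi$ with $\|\beta_\psi\|\le C_\psi$. Thus $\mathsf E[v\psi]=\mathsf E[v\{\langle\beta_\psi,X\rangle-\ell\}]$ for every $\ell\in S_g$. Bessel's inequality gives $|\mathsf E[v\psi]|^2\le C_\psi^2\eta_g^\circ$, and (3.3) follows.

In all three cases, Lemma 3 yields $\operatorname{tr}V_{\hat k}\le\operatorname{tr}J_{\mathcal I}^{-1}+o_{\mathsf P}(h)$. On the other hand, (2.2) and (3.4) give
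$$\mathsf E[(\zeta_k-b_k)\,z^\top\psi_{\rm F}(\varepsilon,X)]=I\qquad\text{for every }k\in\mathcal K.$$
The matrix Cauchy–Schwarz inequality then shows that $V_k\succeq J_{\mathcal I}^{-1}$. Consequently,
$$\int|s_{\hat k}-s_{\rm F}|\,dP_X=\operatorname{tr}(V_{\hat k}-J_{\mathcal I}^{-1})=o_{\mathsf P}(h).$$
By (2.4) and (3.1), $h/s_{\rm F}(X_0)=O_{\mathsf P}(1)$. Proposition 3 now gives $\hat s(X_0)/s_{\rm F}(X_0)\to1$ in probability, and $\hat q\to q_\alpha$ finishes the proof. □

## 4 Lower bounds

The first bound shifts the errors. The second tilts them, using a mixture argument familiar from nonparametric testing (Ingster and Suslina, 2003).

*Proof of Theorem 3(a).* Put $\lambda=cq_\alpha$ and $\mu_\theta=z^\top\theta$, and condition on $X_0=x$. Let
$$\theta'=\theta+2\lambda J_{\mathcal I}^{-1}z(x)/\sqrt{ns_{\rm F}(x)}.$$
Then $\mu_{\theta'}-\mu_\theta=\ell_n/\sqrt n$, where $\mathsf E[\mathcal I\ell_n^2]=4\lambda^2$ and $\|\ell_n\|_8\le C$.

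We use Le Cam's lemma in the following form (van der Vaart, 1998, proof of Theorem 7.2). Suppose that densities satisfy $\sqrt n(\sqrt{p_n}-\sqrt p)-G_n\sqrt p/2\to0$ in $L^2$, where $G_n$ has mean zero, variance $4\lambda^2$ and uniformly integrable square. Then the $n$-sample log likelihood ratio converges under $p$ to $N(-2\lambda^2,4\lambda^2)$.

Here $G_n=\ell_n\psi_{\rm F}$. By (F), the function
$$\mathcal D(t,x')=\int\Big[\frac{\sqrt{f(y-t|x')}-\sqrt{f(y|x')}}t-\frac12\psi_{\rm F}(y,x')\sqrt{f(y|x')}\Big]^2dy$$
is at most $\mathcal I(x')$ and tends to zero as $t\to0$. The squared $L^2$ remainder is $\mathsf E[\ell_n^2\,\mathcal D(\ell_n/\sqrt n,X)]$, which vanishes by Cauchy–Schwarz and dominated convergence. Uniform integrability follows from
$$\mathsf E[G_n^2\mathbb I(|G_n|>t^2)]\le C\|\psi_{\rm F}\mathbb I(|\psi_{\rm F}|>t)\|_*^2+C/t^2.$$
Hence the two error probabilities of any test of $\theta$ against $\theta'$ sum to at least $2\Phi(-\lambda)-o(1)$. By translation invariance, this is uniform in $\theta$.

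Let $\tilde\mu$ be the midpoint of $C_n$, defined arbitrarily if $C_n$ is empty or unbounded. Put $\varpi=\lambda\sqrt{s_{\rm F}(x)/n}$. Since $\mu_{\theta'}(x)=\mu_\theta(x)+2\varpi$,
$$\mathsf P_\theta(\tilde\mu-\mu_\theta(x)>\varpi)+\mathsf P_{\theta'}(\tilde\mu-\mu_{\theta'}(x)\le-\varpi)\ge2\Phi(-\lambda)-o(1).$$
Average over $\theta\sim N(0,I_h)$. As $|\theta'-\theta|=O(n^{-1/2})$, the laws of $\theta$ and $\theta'$ differ by $o(1)$ in total variation. The averaged probability of $|\tilde\mu-\mu_\theta(x)|\ge\varpi$ is therefore at least $2\Phi(-\lambda)-o(1)$. On this event, $C_n$ either misses its target or has length at least $2\varpi$. Integrate over $x$ and use honesty. □

*Proof of Theorem 3(b).* Fix $\mu\in S_h$ and call the resulting law $P_0$. Define
$$\chi(y,x)=\frac{\operatorname{sign}y-\mathsf E[\operatorname{sign}\varepsilon|X=x]}{\mathsf E[|\varepsilon|\,|X=x]}.$$
Then $|\chi|\le2/c_0$, $\mathsf E[\chi|X]=0$ and $\mathsf E[\varepsilon\chi|X]=1$. For $\theta\in\{-1,1\}^h$ and a small $c_1>0$, put $\ell_\theta=c_1h^{-1/4}n^{-1/2}\theta^\top z$. All these functions have $L^2$ norm $\varpi=c_1h^{1/4}/\sqrt n$.

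Define $P_\theta$ by keeping $P_X$ and changing the conditional law of $Y-\mu(x)$. If $|\ell_\theta(x)|\le c_0/4$, use $\{1+\ell_\theta(x)\chi(y,x)\}F_x(dy)$. Otherwise use $F_x$ shifted by $\ell_\theta(x)$. The regression function of $P_\theta$ is exactly $\mu+\ell_\theta$. Its conditional variance is at least $\sigma^2/2$, and its error has $L^8$ norm at most $(3/2)^{1/8}\kappa/2+\kappa\varpi$. Hence $P_\theta\in\mathcal P_n$ for large $n$.

Let $\bar\ell_\theta=\ell_\theta\mathbb I(|\ell_\theta|\le c_0/4)$, and let $\bar P_\theta$ have density $1+\bar\ell_\theta\chi$ with respect to $P_0$. By (A1), the $n$-fold products of $P_\theta$ and $\bar P_\theta$ differ in total variation by at most $Cn\varpi^4=O(h/n)$.

The matrix $Q=\mathsf E[\chi^2zz^\top]$ satisfies $\|Q\|\le4/c_0^2$, and (A1) gives
$$\mathsf E[\chi^2\bar\ell_\theta\bar\ell_{\theta'}]=c_1^2h^{-1/2}n^{-1}\theta^\top Q\theta'+O(\varpi^4).$$
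Consider the uniform mixture of the $\bar P_\theta^n$. Its likelihood ratio with respect to $P_0^n$ has second moment at most
$$e^{O(h/n)}\,\mathsf E_{\theta,\theta'}\exp(c_1^2h^{-1/2}\theta^\top Q\theta')\le\exp\{8c_1^4/c_0^4+o(1)\},$$
where we used $\cosh t\le e^{t^2/2}$. Choose $c_1$ so small that the mixture of the $P_\theta^n$ is within $\tau/2+o(1)$ of $P_0^n$ in total variation. Choose $t$ with $\omega(t)\le\tau/2$.

Let $E$ be the event that $C_n$ contains a point at distance more than $t\varpi$ from $\mu(X_0)$. By honesty and (S), $E$ has probability at least $1-\alpha-\tau/2-o(1)$ under every $P_\theta$. It therefore has probability at least $1-\alpha-\tau-o(1)$ under $P_0$. Intersecting $E$ with $\{\mu(X_0)\in C_n\}$ proves the claim, with $c=tc_1$. □

## 5 Principal components and convergence rates

We first verify (B) for the estimated spaces, and then treat errors with a jump.

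### 5.1 Approximation by estimated principal components

The next lemma uses operator comparisons that are standard in spectral regularization (cf. Blanchard and Mücke, 2018).

**Lemma 4.** *Let $j\to\infty$ with $j^2/m\to0$. Uniformly over $\mathcal C$, with probability tending to one,*
$$\inf_{\ell\in S_j}\|\langle\Gamma^pt,\cdot\rangle-\ell\|_2^2\le C(j^{-2\nu}+m^{-1})\|t\|^2\qquad\text{for all }t\in\mathbb H.$$

*Proof.* Let $\hat\Gamma$ be the pilot covariance operator. Put $\lambda=j^{-a}$, $G=\Gamma+\lambda I$ and $\Xi=G^{-1/2}(\hat\Gamma-\Gamma)G^{-1/2}$. Since $\operatorname{tr}(G^{-1}\Gamma)\le Cj$, (A1) gives $\mathsf E\|G^{-1/2}(X-\mathsf EX)\|^4\le Cj^2$. Hence $\mathsf E\|\Xi\|\le Cj/\sqrt m$. With probability tending to one, $\|\Xi\|\le1/2$ and $\lambda\|\Xi\|\le m^{-1/2}$. On that event, $G/2\preceq\hat\Gamma+\lambda I\preceq3G/2$.

Let $\Pi$ project onto the orthogonal complement of the first $j-1$ eigenvectors of $\hat\Gamma$. The min–max principle gives $\|\Pi(\hat\Gamma+\lambda I)\|\le C\lambda$, so $\|\Pi G^{1/2}\|\le C\lambda^{1/2}$. Jensen's inequality extends this to $\|\Pi G^q\|\le C\lambda^q$ for $0\le q\le1/2$. The same bound is immediate for $q<0$. For $q>1/2$, use
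$$\Pi G^q=\Pi(\hat\Gamma+\lambda I)\,\Pi G^{q-1}-\Pi G^{1/2}\,\Xi\,G^{q-1/2}.$$
Induction gives $\|\Pi G^p\|\le C(\lambda^p+\lambda^{1/2}\|\Xi\|)$. The distance in the lemma is therefore at most
$$\|\Gamma^{1/2}\Pi\Gamma^pt\|\le\|G^{1/2}\Pi\|\,\|\Pi G^p\|\,\|t\|\le C(\lambda^{p+1/2}+\lambda\|\Xi\|)\|t\|.\qquad\square$$

*Proof of Corollary 1.* With probability tending to one, Lemma 4 gives (B) with $\eta=C(h^{-2\nu}+m^{-1})$. Applied with $p=0$, it also gives $\eta_g^\circ\le C(g^{-a}+m^{-1})$. The stated choices satisfy (T), and satisfy $nL\eta_g^\circ=o(g)$ if $c>1/(a+1)$. Theorems 1 and 2 hold along every sequence of admissible spaces, so they apply conditionally on the pilot sample. □

### 5.2 Errors with a jump

*Proof of Theorem 4.* We may assume $t_n\le\log n$.

*Construction.* Set
$$h=\lceil n^{2/(4\nu+1)}\rceil,\qquad g=\lceil t_n^2\sqrt h\rceil,\qquad L=\log t_n.$$
Fit least squares on $S_h$ to the second half of the pilot sample, and let $\hat y_0$ be the smallest residual. Fix a smooth nondecreasing function $\varphi$, equal to $-1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Run the method with $K=1$, $M=Ch$ and
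$$\psi_1(y)=\varphi\big(\sqrt h\,(y-\hat y_0)\big).$$
Run it a second time with $K=0$, $M=1$, the same $L$, and truncations $h'=\lceil t_nn^{1/(2\nu+1)}\rceil$ and $g'=h'-1$. Report the interval from the run with the smaller $\mathbb P_n|\hat\zeta_{\hat k}|^2$.

*Part (a).* Condition on a pilot sample for which Lemma 4 holds at both truncations. In the first run we may take $\eta=C\sqrt h/n$. Since $\nu\ge9/4$, we have $h^5=O(n)$, and so $Mh^2/\sqrt n=O(\sqrt h)$. Thus (T) holds. It also holds for the second run.

The proof of Proposition 2 bounds the contribution of each index separately. It therefore applies to the pooled indices of the two runs, and the proof of Theorem 1 gives (1.4). The second run has $\operatorname{tr}V_0\le Ch'$, which gives the length bound.

*Part (b).* Apply Lemma 1 with sample size $m$. The pilot residuals satisfy
$$\max_i|\hat\varepsilon_i-\varepsilon_i|^4\le8m\,\mathbb P_m(\Delta^4+\rho^4)=\widetilde O(h^2/m+m\eta^2)=o_{\mathsf P}(h^{-2}).$$
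By (J), $\min_i\varepsilon_i-y_0=O_{\mathsf P}(1/m)$. We may therefore also condition on $|\hat y_0-y_0|\le h^{-1/2}$. Then $\psi_1'$ is a probability density supported in $[y_0,y_0+3h^{-1/2}]$, and (J) gives
$$c\le\mathsf E[\psi_1'(\varepsilon)|X]\le C,\qquad\mathsf E[\psi_1(\varepsilon)^2|X]\le Ch^{-1/2},\qquad\mathsf E[v\psi_1(\varepsilon)]=0.$$

Replacing $\varepsilon$ by $e$ changes $\psi_1'$ by $O(h\sqrt\eta)=o(1)$ in $L^2$. Hence the eigenvalues of $A_1$ are bounded away from zero and infinity. Taylor's formula and Bessel's inequality give
$$|\mathsf E[v\psi_1(e)]|\le C\sqrt\eta+Ch\eta\le C\sqrt\eta.$$
Thus $n|b_1|^2\le C\sqrt h$, and (2.3) eventually holds.

Next, $\|\psi_1(e)-\psi_1(\varepsilon)\|_4\le C\sqrt{h\eta}=o(h^{-1/4})$. It follows that $|\pi_1|\le Ch^{-1/4}$ and $\mathsf E[|v|^2\bar\psi_1^2]\le C\sqrt h$. By (2.2), $\operatorname{tr}V_1\le C(g+\sqrt h)$. Inequality (2.6) and Proposition 3 now give
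$$|CI_n|=O_{\mathsf P}(\sqrt{g/n})=O_{\mathsf P}(t_nn^{-2\nu/(4\nu+1)}).$$

*Converse.* Repeat the proof of Theorem 3(b), taking for $z$ the first $h$ standardized population principal component scores. That proof uses $\mu\in S_h$ only to keep the alternatives in the class. Here the slope of $\ell_\theta$ is $\Gamma^p\beta_\theta^\circ$, where
$$\|\beta_\theta^\circ\|^2=\frac{c_1^2}{n\sqrt h}\sum_{j\le h}\gamma_j^{-1-2p}\le\frac{Cc_1^2h^{2\nu+1/2}}n\le Cc_1^2.$$
For small $c_1$, all the alternatives therefore lie in $\mathcal C$. Including the $o(n)$ pilot observations changes only constants. Since $h^{1/4}/\sqrt n\asymp n^{-2\nu/(4\nu+1)}$, the result follows. □
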